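# The Cost of Unconditional Privacy when Big Brother is Watching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agency wants to apply secret rules to a private record, and the record's owner wants assurance that no rule is on a forbidden list. Kantarcıoğlu and Clifton solved this problem with an untrusted helper. For $m$ rules, $f$ forbidden rules, $v$ attributes and $t$-bit ciphertexts, their protocol sends $O((m+f)vt)$ bits and shows the helper how many clauses of each rule hold. We determine the cost of solving it with information-theoretic privacy. For one record with $n$-bit attributes, at most $k$ negated clauses per rule and error $2^{-t}$, the optimal expected communication is

$$\Theta\big(mv+(m+f)\min(vn,t)+(mk+v)\min(n,t)\big).$$

This assumes semi-honest, non-colluding sites with shared randomness, and logarithmic lower limits on $vn$ and $t$ (also on $n$ when $0<k<v$). Our protocol takes a constant number of rounds and shows the helper nothing. The lower bound holds even for a fully trusted helper.

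**Keywords:** Privacy, Classification, Communication Complexity

## 1. INTRODUCTION

Consider an agency that screens travelers using records held by a company. The company may not disclose the records. The agency cannot disclose its rules, since they would then be easy to evade. The company also wants to know that certain unacceptable rules are absent.

Kantarcıoğlu and Clifton [15] reconciled these demands using commutative encryption and a third site that colludes with neither party. Their protocol sends several ciphertexts for every clause of every rule, and the third site learns the number of satisfied clauses in each rule. They asked how to allow negated clauses without revealing a bound on their number, and how to allow several matching rules. They also asked for lower bounds and for the trade-off between cost and privacy.

We answer these questions for the communication needed to classify one record with information-theoretic privacy. The sites follow the protocol, do not collude, and share random tapes. Under the size conditions (1) of Section 3.1, we prove the following.

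- The bound in the abstract is achieved in constant rounds, with negation and overlapping rules, and with no leakage to the helper. Perfect security costs $\Theta((m+f)vn)$ bits.
- No protocol does better by more than a constant factor, even if the helper may learn everything.
- Suppose $m$ and $v$ are large compared with $t$, and $f=O(m)$. Without negation, the optimal price is $1+o(1)$ bits per clause. With unrestricted negation it is $(1+o(1))\min(n,t)$ bits per clause, provided $\min(n,t)$ is large compared with $\log(mv)$.

In this last range, we save a factor of order $t$ on the original problem while removing its leakage.

## 2. RELATED WORK

The use of an untrusted helper goes back to Feige, Kilian and Naor [11]. In their model every function is now known to have a protocol of size quasipolynomial in its input length [4]. Our bound is at most linear in the input length, and often smaller.

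The strongest earlier approach we know for the full problem in our model is generic three-party computation, at three bits per AND gate [1]. The natural circuit needs order $mv\min(n,t)$ gates even if attributes are hashed first, plus a circuit for the forbidden rules. SplitBox [2] evaluates wildcard rules with helpers, but shows them the wildcard positions and the matches. Three-party decision tree protocols [3; 6] treat a different kind of classifier and start from shares of the whole model. Fully homomorphic encryption [13] can go below our lower bound, but offers only computational privacy and needs public-key assumptions.

We use several known ideas. Wildcard matching is reduced to masking followed by an equality test in [14; 16]. Replicated shares allow a matrix product at a cost proportional to its output [21]. We combine these by placing a linear hash inside the product, so that neither the masked records nor the constants of the equality clauses are ever sent. Our zero test builds on the Hamming distance reduction [8; 20] and multiplicative masking [5]. Our table lookup is Laud's [17], with the shuffling method of [18]. Representing sets by polynomials [12] and sending pseudonyms to a helper [19] are standard in private set intersection.

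Lower bounds for other secure computations appear in [9; 10]. Like Damgård, Larsen and Nielsen [9], we recover a site's input from its traffic, using the rectangle property of transcripts [7]. We know of no earlier lower bound for the present problem.

### 2.1 Secure Multiparty Computation

Three sites $D$, $G$ and $C$ are joined by private channels. Each pair shares a random tape hidden from the third site, and one more tape is public. Reading a tape is free, like reading the shared generator in [15]. Sites may draw uniformly from finite sets.

A site's *view* consists of its input, its randomness and the messages it receives. Let $t$ be a positive integer or $\infty$. A protocol is *$t$-secure* if, on every input:

- the outputs are correct except with probability $2^{-t}$, and
- each site's view is within statistical distance $2^{-t}$ of a distribution determined by its input and its correct output.

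This is semi-honest security, the notion addressed by the simulation proof in [15]. The case $t=\infty$ is perfect security.

The *cost* of a protocol is the maximum over inputs of the expected number of bits sent. The traffic on each link is encoded in a prefix-free way, so silence conveys nothing. Logarithms are to base 2.

## 3. PRIVATE CONTROLLED CLASSIFICATION

We state the problem and the results, develop the tools, and then give the protocol and its security proof.

### 3.1 Problem Statement

Site $D$ holds a record $x=(x_1,\dots,x_v)$ of $n$-bit attributes. An *antecedent* has one clause for each attribute $j$. The clause is "don't care", $x_j=a$, or $x_j\ne a$, and at most $k\le v$ clauses are of the last kind. A *rule* is an antecedent together with a class. Site $G$ holds a list $R$ of $m\ge1$ rules. The class of $x$ is that of the first satisfied rule, or a default class if there is none.

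Site $D$ also holds a set $F$ of $f\ge 1$ forbidden antecedents. Both $D$ and $G$ learn the *verdict*, which is 1 if no antecedent of $R$ belongs to $F$, and 0 otherwise. If the verdict is 1, then $G$ also learns the class. Site $C$ has no input or output. The parameters in Table 1 are public. The problem of [15] has $k=0$ and only one satisfied rule.

**Table 1: Parameters**

| Symbol | Meaning |
|---|---|
| $m,\ f$ | numbers of rules and of forbidden antecedents |
| $v,\ n$ | number and length of attributes |
| $k$ | bound on negated clauses per rule |
| $t$ | security level |
| $u,\ w$ | $u=\min(n,t)$ and $w=\min(vn,t)$ |

We assume

$$w\ge 2\log(4mf),\qquad t\ge\max(12,\log v),\qquad n\ge\log v\ \text{ if }0<k<v. \tag{1}$$

**THEOREM 3.1.** *Assume (1).*

*(a) There is a $t$-secure protocol with $O(1)$ rounds, polynomial local computation, and cost*
$$mv+O\big((m+f)w+(mk+v)u\big).$$

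*(b) Every $t$-secure protocol has cost*
$$\Omega\big(mv+(m+f)w+(mk+v)u\big).$$
*This remains true with any number of rounds, any input-independent correlated randomness, no restriction on what $C$ learns, and a promise that the rules are mutually exclusive.*

**THEOREM 3.2.** *Assume (1), $f=O(m)$ and $t=o(\min(m,v))$. For $k=0$, the least cost of a $t$-secure protocol is $(1+o(1))mv$. For $k=v$ and $\log(mv)=o(u)$, it is $(1+o(1))mvu$.*

Taking $k=v$ reveals nothing about the use of negation.

### 3.2 Computing with an Untrusted Site

We use replicated sharing, as in [1; 21]. For $a$ in a finite abelian group, a sharing $[a]$ is a decomposition $a=a_{DG}+a_{GC}+a_{CD}$. Each component is held by the two sites in its subscript. Sums and public linear maps are computed locally. There are five other operations.

- **Input.** A site holding $a$ and its successor in the cycle $D,G,C$ read a fresh pad $r$ as their component. The site sends $a-r$ to its predecessor as their common component. The third component is zero. The cost is the length of $a$.
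- **Draw.** Each pair reads its component from its tape. This is free, and the shared value is uniform given any one site's components.
- **Split.** Any two sites together hold all three components. They can therefore write $a=a'+a''$, with one summand each, for free.
- **Multiply.** Let $\beta$ be a public bilinear map. Any two pairs of sites intersect, so each of the nine terms in the expansion of $\beta(a,b)$ can be assigned to a site that knows both arguments. Each site inputs the sum of its terms, and the sharings are added. The cost is three times the length of the *output*.
- **Open.** A site is sent its missing component.

The *log* of a site in a step consists of the randomness it reads, the values opened to it, and all other messages it receives. A missing component is determined by the opened value and the other two components. Hence a site's input and logs determine its view.

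Call a step *oblivious* if each site's log has a fixed distribution, depending only on public parameters, conditional on the complete state of all sites before the step. A sequence of oblivious steps is oblivious, by the chain rule. The first four operations are oblivious, since each message carries a fresh pad unknown to its receiver. Running steps in parallel, with separate randomness, only reorders the messages.

### 3.3 Fingerprints, Zero Tests and Lookups

Put $\kappa=t+\lceil\log(m(k+f+4))\rceil$. By (1), $\kappa=O(t)$. A *fingerprint* on $\mathbb F_2^L$ is the identity if $L\le\kappa$. Otherwise it is a uniformly random linear map to $\mathbb F_2^\kappa$, read from the public tape. A fixed nonzero vector has fingerprint zero with probability at most $2^{-\kappa}$. For $t=\infty$, all fingerprints are identities.

We write $\mathbf 1\{E\}$ for the indicator bit of $E$. To test for zero, we make a cheap guess and check it. The check is arranged to fail equally often on all inputs, so that its outcome can be published.

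**LEMMA 3.3.** *Given $[z]$ with $z\in\mathbb F_2^L$, the sites can compute $[\mathbf 1\{z=0\}]$ obliviously, without error, in $O(1)$ rounds and at expected cost $O(L)$. The same holds for $z\in\mathbb Z_q$ with $q\le 2^L$.*

*Proof.* We use two auxiliary tests, both oblivious and errorless.

The *table test* applies to an element $a$ of any finite abelian group. Sites $D$ and $G$ split $a=a'+a''$ and input the indicator vectors of $a'$ and $-a''$. The inner product of these vectors is $\mathbf 1\{a=0\}$. The cost is linear in the order of the group.

In the *slow test*, $D$ and $G$ split $z=z'+z''$ and input their bits as elements of $\mathbb Z_{L+1}$. The sites compute the Hamming weight $\sum_j(z'_j+z''_j-2z'_jz''_j)$ and apply the table test. The cost is $O(L\log(L+1))$.

Now put $s=\lceil\log(L+1)\rceil$, so that $s\le L<2^s\le2L$. Identify bit strings with elements of binary fields. Draw $[r]$ in $\mathbb F_{2^L}$ and $[r']$ in $\mathbb F_2^s$. Let $[\rho]$ be the product of two uniform nonzero elements of $\mathbb F_{2^{L+1}}$, privately chosen and input by $D$ and $G$. Using table tests and multiplications, compute sharings of

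$$b=\mathbf 1\{\text{the first $s$ bits of }rz\text{ are }0\},\qquad \gamma=\mathbf 1\{r'=0\},\qquad y=b\cdot(z,\gamma).$$

Open $\rho y$ to all sites. If it is zero, return $[b]$. Otherwise run the slow test.

If $y=0$, then $b$ is correct: $b=0$ implies $z\ne0$, while $b=1$ and $y=0$ imply $z=0$.

Condition on the initial state and on what one site reads in choosing $r,r',\rho$. These three values remain independent and uniform. The steps computing $[\rho y]$ are oblivious, so their logs are independent of the three values. If $z=0$, then $y\ne0$ exactly when $\gamma=1$. If $z\ne0$, then $y\ne0$ exactly when $b=1$, and $rz$ is uniform. In both cases $\Pr[y\ne0]=2^{-s}$, and given $y\neq 0$ the opened value is uniform among the nonzero elements. Thus the whole test is oblivious.

The expected cost is $O(L)+2^{-s}O(L\log(L+1))=O(L)$. This includes a bit on each link to indicate whether the slow test is run.

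For $z\in\mathbb Z_q$, sites $D$ and $G$ split $z=z'+z''$ and input the binary numerals of $z'$ and $-z''$. The sites then test the exclusive or of the two numerals. ∎

**LEMMA 3.4 (after [17; 18]).** *Let $[y_1],\dots,[y_v]$ be shared $d$-bit strings, and let $G$ hold indices $j_1,\dots,j_v$. The sites can compute $[y_{j_1}],\dots,[y_{j_v}]$ obliviously in $O(1)$ rounds at cost $O(v(d+\log v))$.*

*Proof.* A permutation $\lambda$ known to $G$ can be applied to $2v$ shared strings as follows. Sites $G$ and $C$ read a uniform permutation $\sigma$, and $G$ sends $\lambda\sigma^{-1}$ to $D$. This message is uniform. Sites $G$ and $C$ split the list, permute their summands by $\sigma$, and input them. Sites $G$ and $D$ do the same to the resulting sum with $\lambda\sigma^{-1}$. These steps are oblivious and have the stated cost.

Form the list $(y_1,y_2-y_1,\dots,y_v-y_{v-1},0,\dots,0)$, with $v$ zeros. Choose $\lambda$ to keep the first $v$ entries in order and to put the $l$-th zero after the $j_l$-th of them and before the next. Apply $\lambda$, take prefix sums, and apply $\lambda^{-1}$. Position $v+l$ now holds $y_{j_l}$. ∎

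### 3.4 Protocol for Private Controlled Classification

Site $G$ numbers its distinct classes within $\{0,\dots,m\}$, giving the default class number 0. Let $c_i$ be the binary numeral for the class of rule $i$. Let $M_{ij}=1$ if clause $j$ of rule $i$ is an equality $x_j=a_{ij}$. Otherwise let $M_{ij}=0$ and $a_{ij}=0$. For a list $y$ of $v$ strings, write $M_i\circ y=(M_{i1}y_1,\dots,M_{iv}y_v)$.

Let $h_1$ be a fingerprint on attribute values, and put $x'_j=h_1(x_j)$ and $a'_{ij}=h_1(a_{ij})$. Let $h_2$ be an independent fingerprint on lists of $v$ such values.

Each rule has $k$ *slots* for its negated clauses. If $k=v$, slot $l$ always concerns attribute $l$. Otherwise $G$ privately assigns an attribute $j(i,l)$ to each slot. A slot holding the clause $x_j\ne a$ has descriptor $g_{il}=(h_1(a),0)$. An unused slot has descriptor $g_{il}=(0,1)$.

**Protocol 1: sharing phase**

1. $D$ inputs $x'$.
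2. $G$ inputs the bit matrix $M$.
3. For each rule $i$, $G$ inputs $h_2(M_i\circ a'_i)$, $c_i$, and $g_{i1},\dots,g_{ik}$.

**Protocol 2: prediction phase** (all results remain shared)

1. For each rule $i$, compute
$$z_i=h_2(M_i\circ x')-h_2(M_i\circ a'_i).$$
The first term is a public bilinear function of $M_i$ and $x'$, so it takes one multiplication.
2. If $0<k<v$, fetch the values $x'_{j(i,l)}$ with $\lceil mk/v\rceil$ calls to Lemma 3.4.
3. For each slot, compute the violation bit $o_{il}=\mathbf 1\{(x'_{j(i,l)},0)-g_{il}=0\}$.
4. Compute the match bits $e_i=\mathbf 1\{(z_i,o_{i1},\dots,o_{ik})=0\}$.
5. Convert each $e_i$ to an element of $\mathbb Z_{m+1}$, as in the slow test. In that ring, test the prefix sums to obtain the bits $e'_i=\mathbf 1\{\sum_{i'<i}e_{i'}=0\}$.
6. Compute $c=\sum_i e_ie'_ic_i$.

The saving comes from step 1. A rule's equality clauses are represented by $v$ mask bits and one fingerprint, and a single sharing of the record serves all the rules.

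### 3.5 Checking for Forbidden Rules

We replace commutative encryption by pseudonyms whose joint distribution is exactly independent of the set being renamed.

**LEMMA 3.5.** *Let $K$ be a binary field with $|K|\ge f$. There is a random injection $\pi:K\to K\times\{1,\dots,f\}$ such that $(\pi(\varphi_1),\dots,\pi(\varphi_f))$ has the same distribution for every list of distinct $\varphi_1,\dots,\varphi_f$. It can be sampled and evaluated in time polynomial in $f$ and $\log|K|$.*

*Proof.* Choose a uniform monic polynomial $g$ of degree $f$ over $K$. Each fiber $g^{-1}(a)$ has at most $f$ elements and can be listed by root finding. Let $\nu(y)$ be the lexicographic rank of $y$ in its fiber. Independently of $g$, choose an $f$-wise independent family $(\sigma_a)_{a\in K}$ of uniform permutations of $\{1,\dots,f\}$. Define

$$\pi(y)=\big(g(y),\ \sigma_{g(y)}(\nu(y))\big).$$

This map is always injective. At $f$ distinct points, the first coordinates are independent and uniform. Given $g$, the second coordinates are uniform subject to being distinct wherever the first coordinates agree. This distribution does not depend on the points.

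To construct the family, index the permutations by $\prod_p\mathbb F_p$, where $p$ runs over the prime factors of $f!$ with multiplicity. For each factor, choose an independent uniform polynomial of degree less than $f$ over a field of characteristic $p$ with at least $|K|$ elements. Evaluate it at the image of $a$ under a fixed injection of $K$ into that field, and keep one $\mathbb F_p$-coordinate. These coordinates index $\sigma_a$. ∎

Encode antecedents injectively in $v(n+2)$ bits, and let $h_3$ be a fingerprint on the encodings. Let $K$ be the binary field whose elements are one bit longer than these fingerprints. Regard a fingerprint as an element of $K$ with leading bit 0. Regard pseudonyms as elements of the smallest binary field of order at least $f|K|$.

**Protocol 3: verification phase**

1. $G$ computes the fingerprints $\psi_1,\dots,\psi_m$ of its antecedents. $D$ computes the set of fingerprints of $F$ and, using elements with leading bit 1, pads it to $f$ distinct elements $\varphi_1,\dots,\varphi_f$.
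2. $D$ and $G$ read $\pi$ from their tape. $D$ sends $\pi(\varphi_1),\dots,\pi(\varphi_f)$ to $C$.
3. $G$ forms $Q(X)=\prod_i(X-\pi(\psi_i))$. Sites $D$ and $G$ read a uniform polynomial $A$ of degree at most $m$, and $G$ sends $Q+A$ to $C$.
4. For each $j$, $C$ inputs $(Q+A)(\pi(\varphi_j))$ and $D$ inputs $-A(\pi(\varphi_j))$. The sum is $[Q(\pi(\varphi_j))]$.
5. Test each sum for zero. Then test the resulting $f$-bit vector for zero, obtaining $[V]$.
6. Open $V$ to $D$, and open $(V,Vc)$ to $G$.

### 3.6 Security of the Protocol

*Correctness.* If all equality clauses of rule $i$ hold, then $z_i=0$. Otherwise fix a violated one, $x_j=a_{ij}$. Then $z_i=0$ requires either that $h_1(x_j-a_{ij})=0$ or that $h_2$ vanish on a nonzero vector independent of $h_2$. This has probability at most $2\cdot2^{-\kappa}$. Each violation bit is wrong with probability at most $2^{-\kappa}$. In the absence of these events, the match bits are correct. The prefix sums are less than $m+1$, so $c$ is then the number of the correct class.

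Since $\pi$ is injective, $Q(\pi(\varphi_j))=0$ exactly when $\varphi_j$ is one of the $\psi_i$. Thus $V$ is the verdict unless two different antecedents, one from $R$ and one from $F$, collide under $h_3$. The total error is at most

$$m(k+f+2)2^{-\kappa}\le 2^{-t}-2\cdot 2^{-\kappa}. \tag{2}$$

*Privacy.* Step 2 of Protocol 3 is oblivious by Lemma 3.5. Step 3 is oblivious because $A$ is a fresh pad unknown to $C$. All other steps before the final openings are oblivious by Sections 3.2 and 3.3.

A site's simulator therefore samples its logs from their fixed distribution, takes the final opened values from its correct output, and reconstructs the view. For $G$, the class number is determined by $R$ and the class. Couple the simulation to a real execution by using the same logs. The views differ only if the outputs are wrong, so (2) shows that the protocol is $t$-secure.

*Deviating sites.* The discussion in [15] also considers privacy against a site that alters its messages. For that setting, replace Lemma 3.3 by a binary tree of AND gates. This makes the cost bound hold in the worst case, takes logarithmically many rounds, and removes every opening before the outputs. Each earlier message to a site is then either freshly padded or the list of pseudonyms, whatever that site has sent. So a single deviating site learns nothing before its output message. That message has one bit for $D$, has $1+\lceil\log(m+1)\rceil$ bits for $G$, and is absent for $C$. We do not claim that the outputs are computed correctly in this case.

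## 4. COST ANALYSIS

### 4.1 Upper Bound

Values of $h_1$ have $O(u)$ bits. By (1), values of $h_2$ and $h_3$, class numbers and pseudonyms have $O(w)$ bits. Also $\log v\le u$ whenever lookups are used. The expected costs are as follows.

| Part | Bits |
|---|---|
| Input of $M$ | $mv$ |
| Rest of Protocol 1 | $O(vu+mw+mku)$ |
| Protocol 2, steps 1 and 4 | $O(mw+mk)$ |
| Protocol 2, steps 2 and 3 | $O((mk+v)u)$ |
| Protocol 2, steps 5 and 6 | $O(m\log(m+1))=O(mw)$ |
| Protocol 3 | $O((m+f)w)$ |

Each step runs its calls in parallel and takes $O(1)$ rounds. All local computations are polynomial in $m,f,v,n$. This proves Theorem 3.1(a).

### 4.2 Lower Bound

Fix a $t$-secure protocol, with the relaxations in Theorem 3.1(b), and put $\varepsilon=2^{-t}$. Let $P$ be $D$ or $G$. Write $y$ for its input and $y'$ for the other site's input. Let $T=(S,\tau)$, where $S$ is $P$'s part of the correlated randomness, including any tapes it can read, and $\tau$ is the traffic on its two links.

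The next lemma says that a single execution answers questions about inputs that the other site did not hold.

**LEMMA 4.1.** *Fix $y'_0$, and let $T$ come from an execution on $(y,y'_0)$. Given $T$ and any $y'$, but not $y$, one can do each of the following with error at most $4\varepsilon$:*

*(a) decide whether $P$'s correct outputs on $(y,y')$ and $(y,y'_0)$ agree;*

*(b) if they agree, compute the other site's correct output on $(y,y')$.*

*Proof.* Fix $S$. The traffic equals $\tau$ exactly when two conditions hold: $P$ sends its part of $\tau$ on receiving the rest, and the other two sites jointly do the same. The first condition involves only $y$ and $P$'s private coins. The second involves only $y'$ and the other sites' randomness. Given $S$, these two sources of randomness are independent. Hence

$$\Pr[T\mid y,y']=\alpha(y,T)\,\beta(y',T)$$

for some nonnegative functions $\alpha,\beta$. Moreover, given $T$, the distribution of $P$'s output does not depend on $y'$, and that of the other site's output does not depend on $y$.

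Let $\mu_0$ and $\mu$ be the distributions of $T$ on $(y,y'_0)$ and $(y,y')$. For (a), answer "differ" when $\beta(y',T)<\beta(y'_0,T)/2$. On the support of $\mu_0$, this is the event $E=\{T:\mu(T)<\mu_0(T)/2\}$.

If the correct outputs agree, privacy against $P$ puts $\mu$ and $\mu_0$ within distance $2\varepsilon$. Then $\mu_0(E)/2\le\mu_0(E)-\mu(E)\le2\varepsilon$.

If they differ, correctness puts $\mu$ and $\mu_0$ at distance at least $1-2\varepsilon$. Then $\mu_0(E^c)/2\le\sum_T\min(\mu_0(T),\mu(T))\le2\varepsilon$. This proves (a).

For (b), sample the other site's output from its conditional distribution given $(y',T)$, answering arbitrarily if this is undefined. The error is at most $\varepsilon$ under $\mu$, and hence at most $3\varepsilon$ under $\mu_0$. ∎

**LEMMA 4.2.** *Let $P$'s input be a function of independent uniform $d$-bit strings $\theta_1,\dots,\theta_N$, and fix $y'_0$. Suppose each $\theta_i$ is determined by the answers to a fixed list of at most $2^d$ questions of the kinds in Lemma 4.1. If $\eta=2^{d+2}\varepsilon\le1/2$, the cost is at least*

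$$N\big((1-\eta)d-H_2(\eta)\big),$$

*where $H_2$ is binary entropy. For $1\le d\le t/2$, this is at least $Nd/2$.*

*Proof.* By a union bound, each $\theta_i$ can be decoded from $T$ with error at most $\eta$. Fano's inequality gives $H(\theta_i\mid T)\le H_2(\eta)+\eta d$. Since $S$ is independent of $\theta$,

$$\text{cost}\ \ge\ H(\tau)\ \ge\ I(\theta;\tau\mid S)\ =\ I(\theta;T)\ \ge\ Nd-\sum_iH(\theta_i\mid T).$$

If $d\le t/2$, then $t\ge12$ gives $\eta\le1/16$ and $H_2(\eta)<0.34$. ∎

*Proof of Theorem 3.1(b).* Put $p=\lceil\log(m+f+1)\rceil$, so that $p\le\log(4mf)\le w/2$. View a record as a string of $vn$ bits. Let $\langle i,a\rangle$ be the record consisting of the $p$-bit numeral of $i$, then $a$, then zeros. We call $i$ its *address*. The address lies within the first $q=\lceil p/n\rceil\le\lceil v/2\rceil$ attributes. A *point* is an antecedent of $v$ equalities, and we identify it with the record satisfying it. Every rule below has the same non-default class.

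We give five families of inputs. In the first three, $P=G$ and $F=\{\langle m+j,0\rangle:1\le j\le f\}$. The reference record is $\langle0,0\rangle$. Rule $i$ accepts only records with address $i$. Thus the rules are mutually exclusive, the verdict is 1, and the reference record gets the default class. Lemma 4.1(a) therefore tests whether any chosen record satisfies a rule.

*1. The term $mw$.* Take $d=\lfloor w/2\rfloor$, and let rule $i$ be the point $\langle i,\theta_i\rangle$. Testing $\langle i,a\rangle$ for every $a$ determines $\theta_i$. Lemma 4.2 gives cost $\Omega(mw)$.

If $v=1$, this also covers the terms $mv$ and $mku$. For the next two families assume $v\ge2$, so that $v-q\ge v/3$. In both, rule $i$ requires the first $q$ attributes to agree with those of $\langle i,0\rangle$, and the records used to test rule $i$ meet this requirement.

*2. The term $mv$.* Take $d=1$. For $j>q$, clause $j$ of rule $i$ is $x_j=0$ if $\theta_{ij}=1$, and don't care otherwise. Test a record whose only nonzero attribute after the first $q$ is $x_j$. It satisfies rule $i$ exactly when $\theta_{ij}=0$. Here $N=m(v-q)$, so the cost is $\Omega(mv)$.

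If $u=1$, the terms $mku$ and $vu$ are at most $mv$. For families 3 and 5 assume $u\ge2$ and take $d=\lfloor u/2\rfloor<n$. Regard $d$-bit strings as attribute values by adding leading zeros.

*3. The term $mku$.* For $l\le\min(k,v-q)$, rule $i$ has the clause $x_{q+l}\ne\theta_{il}$. Its remaining clauses are don't cares. Test a record with $x_{q+l}=a$ and with all its other attributes after the first $q$ equal to $1^n$. It fails rule $i$ exactly when $a=\theta_{il}$. Here $N\ge mk/3$, so the cost is $\Omega(mku)$.

In the last two families, $P=D$.

*4. The term $fw$.* Take $d=\lfloor w/2\rfloor$, fix $x$, and let $F=\{\langle m+j,\theta_j\rangle:1\le j\le f\}$. The reference rules are the points $\langle i,0\rangle$ for $1\le i\le m$, which give verdict 1. Replacing the first by $\langle m+j,a\rangle$ changes the verdict exactly when $a=\theta_j$. Lemmas 4.1(a) and 4.2 give cost $\Omega(fw)$.

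*5. The term $vu$.* Let $x_j=\theta_j$ for all $j$. There are $2^{v(n-1)}\ge2^{vn/2}\ge m+f$ points in which every attribute has leading bit 1. Use $f$ of them as $F$, and $m-1$ others as fixed rules. Let $R_{j,a}$ consist of the fixed rules and one rule whose only condition is $x_j=a$. For $d$-bit $a$, these rules are mutually exclusive and the verdict is 1. Site $G$ gets the non-default class exactly when $a=\theta_j$. With reference list $R_{1,0}$, Lemmas 4.1(b) and 4.2 give cost $\Omega(vu)$.

The largest of the five terms is at least a fifth of their sum. ∎

### 4.3 Leading Constants

*Proof of Theorem 3.2.* The hypotheses imply $m,t\to\infty$, $q=o(v)$, and $(m+f)w+vu=o(mv)$.

For $k=0$, Theorem 3.1(a) gives the upper bound. Family 2 gives the lower bound, since $N=(1-o(1))mv$ and $\eta=2^{3-t}\to0$.

For $k=v$, use family 3 with $d=u-\lceil\sqrt u\rceil$. Again $d<n$, $N=(1-o(1))mv$ and $\eta\to0$. The cost is therefore at least $(1-o(1))mvu$.

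For the matching upper bound, put $N=mv$. Each descriptor has $L=\min(n,\kappa)+1\le u+O(\log N)$ bits, so inputting the descriptors costs $(1+o(1))Nu$. No lookups are needed. Everything else costs $O(N)$, except for the $N$ zero tests in step 3 of Protocol 2. We perform these together.

Let their arguments be $\zeta_1,\dots,\zeta_N\in\mathbb F_2^L$, and put $s=\lceil\log(NL)\rceil$. Draw shared uniform $s\times L$ bit matrices $U_j$ and shared uniform $r_j\in\mathbb F_2^s$. By Lemma 3.3, compute sharings of

$$b_j=\mathbf 1\{U_j\zeta_j=0\},\qquad \gamma_j=\mathbf 1\{r_j=0\}$$

at total expected cost $O(Ns)$. Let $y$ be the concatenation of the blocks $b_j\cdot(\zeta_j,\gamma_j)$, and let $h$ be a fresh fingerprint. The value $h(y)$ is bilinear in $(b_j)_j$ and $(\zeta_j,\gamma_j)_j$, so $[h(y)]$ can be computed at cost $O(\kappa)$ without sharing $y$. Test it for zero and open the resulting bit. If $h(y)=0$, return the $[b_j]$. Otherwise apply Lemma 3.3 to every $\zeta_j$.

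As in Lemma 3.3, each block is nonzero with probability $2^{-s}$ whatever $\zeta_j$ is. These events are independent of one another and of any one site's earlier logs. Thus $\mathbf 1\{y=0\}$ has a fixed distribution, and $y=0$ implies that every $b_j$ is correct. The opened bit differs from $\mathbf 1\{y=0\}$ with probability at most $2^{-\kappa}$.

The modification therefore adds at most $2^{-\kappa}$ to the error, and leaves each site's logs within distance $2^{-\kappa}$ of a fixed distribution. By (2), the protocol remains $t$-secure.

The individual tests are run with probability at most $N2^{-s}\le1/L$, so they contribute $O(N)$ expected bits. The modified step costs $O(N\log(NL)+\kappa)=o(Nu)$. ∎

## 5. CONCLUSIONS

For semi-honest sites with shared randomness, and under conditions (1), the information-theoretic cost of classifying one record is now known up to a constant factor.

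The result also shows which disclosures save communication. Revealing information to the helper saves at most a constant factor. Publishing a bound on negated clauses can save much more. When $f\le m$ and $t\le\min(m,v,n)$, the optimum is $\Theta(m(v+kt))$, which varies by a factor of order $t$ as $k$ goes from $0$ to $v$.

Three questions remain. We have not determined the amortized cost of a long stream of records. We have not obtained full security against malicious sites at the same cost. Finally, Theorem 3.1 does not cover attributes shorter than $\log v$ bits when $0<k<v$.

## 6. REFERENCES

[1] T. Araki, J. Furukawa, Y. Lindell, A. Nof, and K. Ohara. High-throughput semi-honest secure three-party computation with an honest majority. In *ACM CCS*, 2016.

[2] H. J. Asghar, L. Melis, C. Soldani, E. De Cristofaro, M. A. Kaafar, and L. Mathy. SplitBox: Toward efficient private network function virtualization. arXiv:1605.03772, 2016.

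[3] J. Bai, X. Song, X. Zhang, Q. Wang, S. Cui, E.-C. Chang, and G. Russello. Mostree: Malicious secure private decision tree evaluation with sublinear communication. arXiv:2309.17124, 2023.

[4] M. Ball, V. Podolskii, and M. Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

[5] J. Bar-Ilan and D. Beaver. Non-cryptographic fault-tolerant computing in a constant number of rounds of interaction. In *ACM PODC*, 1989.

[6] N. Cheng, N. Gupta, A. Mitrokotsa, H. Morita, and K. Tozawa. Constant-round private decision tree evaluation for secret shared data. *PoPETs*, 2024(1):397–412.

[7] B. Chor and E. Kushilevitz. A zero-one law for Boolean privacy. *SIAM Journal on Discrete Mathematics*, 4(1), 1991.

[8] G. Couteau. New protocols for secure equality test and comparison. In *ACNS*, 2018.

[9] I. Damgård, K. G. Larsen, and J. B. Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. In *CRYPTO*, 2019.

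[10] D. Data, M. M. Prabhakaran, and V. M. Prabhakaran. On the communication complexity of secure computation. In *CRYPTO*, 2014.

[11] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *ACM STOC*, 1994.

[12] M. J. Freedman, K. Nissim, and B. Pinkas. Efficient private matching and set intersection. In *EUROCRYPT*, 2004.

[13] C. Gentry. Fully homomorphic encryption using ideal lattices. In *ACM STOC*, 2009.

[14] C. Hazay and T. Toft. Computationally secure pattern matching in the presence of malicious adversaries. In *ASIACRYPT*, 2010.

[15] M. Kantarcıoğlu and C. Clifton. Assuring privacy when Big Brother is watching. In *ACM SIGMOD Workshop on Research Issues in Data Mining and Knowledge Discovery*, 2003.

[16] V. Kolesnikov, M. Rosulek, and N. Trieu. SWiM: Secure wildcard pattern matching from OT extension. Cryptology ePrint Archive, Paper 2017/1150.

[17] P. Laud. Parallel oblivious array access for secure multiparty computation and privacy-preserving minimum spanning trees. *PoPETs*, 2015(2):188–205.

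[18] S. Laur, J. Willemson, and B. Zhang. Round-efficient oblivious database manipulation. In *ISC*, 2011.

[19] P. H. Le, S. Ranellucci, and S. D. Gordon. Two-party private set intersection with an untrusted third party. In *ACM CCS*, 2019.

[20] H. Lipmaa and T. Toft. Secure equality and greater-than tests with sublinear online complexity. In *ICALP*, 2013.

[21] P. Mohassel and P. Rindal. ABY³: A mixed protocol framework for machine learning. In *ACM CCS*, 2018.
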